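# Deterministic Policy Search in Continuous-Space Constrained MDPs: The Exact Rate of D-PGPD and a Polylogarithmic Method without Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted constrained Markov decision processes (MDPs) on continuous spaces in which the policy must be deterministic and stationary. For one constraint and concave action values, Rozada, Ding, Marques and Ribeiro showed that their deterministic policy gradient primal-dual (D-PGPD) method approaches a neighborhood of a regularized saddle point and finds an $\epsilon$-solution in $\tilde O(\epsilon^{-6})$ iterations. We prove that D-PGPD converges linearly to the saddle point itself and that its iteration complexity is $\Theta(\epsilon^{-2}\log(1/\epsilon))$. We then give a pruning primal-dual method that needs neither concavity nor Lipschitz continuity. On a strictly feasible non-atomic MDP with $m$ constraints, it returns an exactly feasible, $\epsilon$-optimal deterministic policy after a number of policy evaluations polynomial in $m$, the horizon and $\log(1/\epsilon)$. The policy uses at most $4m+6$ thresholds on the state for every $\epsilon$, and $m$ can be necessary. Evaluation errors enter almost linearly. With uniformly accurate linear features, this yields the optimal sample complexity $\tilde O(\epsilon^{-2})$.

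## 1 Introduction

A constrained MDP asks for a controller that maximizes one expected return while keeping several others above given levels (Altman, 1999). In physical systems the states and actions are usually continuous, and the controller is often required to be a deterministic feedback law. When the initial distribution and the transitions have no atoms, this requirement costs nothing in value (Feinberg and Piunovskiy, 2019). That result does not say how hard such a law is to find.

Rozada et al. (2024) answered this question for a single constraint. Their main theorem bounds the distance from the D-PGPD iterates to a regularized saddle point by a geometric term plus an error floor. They deduce $\tilde O(\epsilon^{-6})$ iterations with exact evaluation and order $\epsilon^{-18}$ rollouts with a simulator. The constraint holds only approximately. If regularization is needed to make the action values concave, a bias remains that does not vanish with $\epsilon$.

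We determine which of these limitations belong to the analysis and which to the algorithm, and we remove both kinds. There are four contributions.

(i) We prove that D-PGPD converges linearly with no error floor. For concave problems this gives $O(\epsilon^{-2}\log(1/\epsilon))$ iterations, and we prove a matching lower bound for every constant step-size and regularization.

(ii) We give a pruning method for non-atomic MDPs with $m$ constraints. It finds a feasible $\epsilon$-optimal deterministic policy with $O(\log^3(1/\epsilon))$ policy evaluations, where the constant is polynomial in $m$ and the horizon. It assumes no concavity, smoothness or state coverage.

(iii) We show that this policy needs only $O(m)$ thresholds on the state, which is optimal up to a constant factor. The number of thresholds does not grow as $\epsilon\to0$.

(iv) We show that the method tolerates uniform evaluation errors of size $\tilde\Theta(\epsilon)$. Its model-free version uses $\tilde O(\epsilon^{-2})$ samples, and this exponent is optimal.

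**Related work.** The analysis of Rozada et al. (2024) follows that of Ding et al. (2023) for stochastic policies. In that setting, Tran et al. (2026) showed that regularization of order $\epsilon$ suffices, although their recursion keeps an error floor. Without coverage assumptions, Lu et al. (2026) obtain $\tilde O(\epsilon^{-3.5})$ evaluations for a warm-started single-loop method and $\tilde O(\epsilon^{-2})$ for a two-loop method. Logarithmic rates are known for finite MDPs under coverage, by dual bisection (Ying et al., 2022) and by cutting planes (Gladin et al., 2023). All these methods output randomized policies.

For deterministic policies, Montenegro et al. (2025) train with noise and then switch it off, assuming gradient domination. McMahan (2024) gives an approximation scheme for finite MDPs whose policies act on an augmented state. Both bounds are polynomial in $1/\epsilon$.

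We borrow several ideas. The treatment of the primal step of D-PGPD is adapted from Ju and Lan (2022). Shrinking a submodel along a sweep of the state space, until a target value reaches the boundary of the value image, comes from the existence proof of Feinberg and Piunovskiy (2019). Their proof then inducts on exact faces. We replace that induction by a potential argument that tolerates errors and bounds the work. It uses the determinant exchange known from barycentric spanners (Awerbuch and Kleinberg, 2008). For additive measures, with no dynamics, efficient splitting with few cuts is due to Alon and Graur (2021).

## 2 Preliminaries

Let $S\subseteq\mathbb R^{d_s}$ be Borel and let $A\subset\mathbb R^{d_a}$ be compact, with $\|a\|\le A_{\max}$ on $A$. The model has a transition kernel $p$, an initial distribution $\rho$ and a discount $\gamma\in[0,1)$. It has a Borel reward $r$ with values in $[0,1]$ and Borel utilities $g=(g_1,\dots,g_m)$ with values in $[-1,1]^m$. Norms are Euclidean unless marked, and
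$$\Gamma:=\frac1{1-\gamma},\qquad n:=m+1,\qquad R:=2\Gamma\sqrt n .$$

Let $\Pi$ be the set of Borel maps $\pi:S\to A$. We write $V^\pi(s)$, $Q^\pi(s,a)$ and $A^\pi(s,a):=Q^\pi(s,a)-V^\pi(s)$ for the value, action-value and advantage functions of the vector reward $(r,g)$. They take values in $\mathbb R^n$, with $\|Q^\pi\|\le R/2$ and $\|A^\pi\|\le R$. Subscripts select components. Put $V(\pi):=\mathbb E_\rho[V^\pi(s)]$ and $d^\pi:=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t\in\cdot)$. The problem is
$$V^\star:=\sup\{V_r(\pi):\ \pi\in\Pi,\ V_{g_j}(\pi)\ge0\text{ for all }j\}.\tag{1}$$
A policy is an *$\epsilon$-solution* if $V_r(\pi)\ge V^\star-\epsilon$ and $V_{g_j}(\pi)\ge-\epsilon$ for all $j$.

**Assumption 1 (Non-atomicity).** The measures $\rho$ and $p(\cdot\mid s,a)$ have no atoms.

**Assumption 2 (Feasibility).** Some $\tilde\pi\in\Pi$ has $V_{g_j}(\tilde\pi)\ge\xi>0$ for all $j$.

These are the standing assumptions of Rozada et al. (2024). Note that $\xi\le\Gamma$. Under Assumption 1, randomized and history-dependent policies attain no value vectors beyond those of $\Pi$ (Feinberg and Piunovskiy, 2019, Theorem 2.3). Hence $V^\star$ is also the optimum over all policies.

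### 2.1 Sweeping the State Space

A *sweep* is a Borel map $\sigma:S\to(0,1]$, and a *threshold* is a test $\sigma(s)\le x$. A suitable sweep is often known in advance.

**Assumption 3 (Bounded density).** A known sweep $\sigma$ has density at most $L_\sigma$ under $\rho$ and under every $p(\cdot\mid s,a)$.

For example, if $S$ is bounded and one coordinate has bounded density, we rescale that coordinate. Only $\log L_\sigma$ will enter our bounds. Assumption 3 can be dropped when the model is available: Lemma 6 constructs a *quantile sweep* from one visitation distribution, using only Assumption 1.

### 2.2 A Constrained Allocation Problem

Let $\gamma=0$, $S=(0,1]$ and $A=[0,1]$, with $\rho$ and $p$ uniform. Divide $S$ into equal intervals $I_1,\dots,I_m$, and set
$$r=(1-a)^2,\qquad g_j=(a-\tfrac12)\mathbf 1\{s\in I_j\}.$$
Since $r\le1-a$, we have $V^\star\le1/2$. Playing $0$ on half of each interval and $1$ on the rest attains this value. A feasible policy that is constant on some $I_j$ loses at least $1/(4m)$.

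All action values are constant in $s$ on each $I_j$. Consider a feasible $\epsilon$-optimal policy that reads the state only through action values and tests $s\le x$. For $\epsilon<1/(4m)$ it needs at least $m$ thresholds. In particular, state-wise updates based only on action values cannot solve this problem from a constant initial policy.

## 3 Method and Theory

We first settle the rate of D-PGPD and then present a method that is not subject to its lower bound.

### 3.1 The Exact Rate of D-PGPD

In this subsection $m=1$ and $A$ is convex. Let $\Lambda:=[0,\lambda_{\max}]$ with $\lambda_{\max}:=\Gamma/\xi$. The subscript $(\lambda,\tau)$ refers to the reward $r+\lambda g-\frac\tau2\|a\|^2$. The regularized Lagrangian is $L_\tau(\pi,\lambda):=V_{\lambda,\tau}(\pi)+\frac\tau2\lambda^2$, and D-PGPD is
$$\begin{aligned}\pi_{t+1}(s)&=\operatorname*{argmax}_{a\in A}\ Q^{\pi_t}_{\lambda_t,\tau}(s,a)-\tfrac1{2\eta}\|a-\pi_t(s)\|^2,\\ \lambda_{t+1}&=\mathrm{proj}_\Lambda\big(\lambda_t-\eta(V_g(\pi_t)+\tau\lambda_t)\big).\end{aligned}\tag{2}$$

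**Assumption 4 (Concavity and Lipschitz continuity).** For all $\pi$, $s$ and $\lambda\in\Lambda$, the function $Q^\pi_{\lambda,\tau}(s,\cdot)$ is continuous and $\mu$-strongly concave, where $\mu:=\tau-\tau_0$ and $\tau_0\in[0,\tau)$. The functions $Q_r^\pi(s,\cdot)$ and $Q_g^\pi(s,\cdot)$ are Lipschitz with constants $L_r$ and $L_g$.

This is the form in which Rozada et al. (2024) use their Assumptions 3 and 4. We charge the action penalty exactly once, as their performance difference lemma requires.

Lemma 3 provides a saddle point $(\pi^\star_\tau,\lambda^\star_\tau)$ of $L_\tau$. With $d^\star:=d^{\pi_\tau^\star}$, let
$$\Phi_t:=\tfrac12\mathbb E_{d^\star}\|\pi_t(s)-\pi^\star_\tau(s)\|^2+\tfrac12(\lambda_t-\lambda_\tau^\star)^2.$$
This is at least the potential in their Theorem 2. The next result is proved in Appendix B.1.

**Theorem 1 (Linear convergence without a floor).** *Let Assumptions 2 and 4 hold, and let $0<\eta\le\min\{\mu/(64\Gamma^3L_g^2),\,1/(4\Gamma\tau)\}$. From any $(\pi_0,\lambda_0)\in\Pi\times\Lambda$, the iterates (2) satisfy*
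$$\Phi_t\le C_0\Big(1+\frac{\eta\mu}4\Big)^{-t},\qquad C_0:=4\eta\Gamma^2(1+2\lambda_{\max})+10\Gamma A_{\max}^2+\lambda_{\max}^2 .$$

The earlier bound has an additive term of order $\eta/\mu$, so it forces $\eta$ to shrink with the target accuracy. Theorem 1 allows one step-size for all accuracies.

**Corollary 1 (Near-optimality).** *Under the conditions of Theorem 1,*
$$\begin{aligned}V^\star-V_r(\pi_t)&\le\tfrac\tau2\Gamma A_{\max}^2+\Gamma L_r\sqrt{2\Phi_t},\\ -V_g(\pi_t)&\le\tau\max\{\lambda_{\max},\tfrac12\xi A_{\max}^2\}+\Gamma L_g\sqrt{2\Phi_t}.\end{aligned}$$
*If $\tau_0=0$, then suitable $\tau,\eta=\Theta(\epsilon)$ make every iterate after the first $O(\epsilon^{-2}\log(1/\epsilon))$ an $\epsilon$-solution.*

No choice of the two parameters does better, even in the logarithm. Appendices B.2 and B.3 prove the corollary and the following converse.

**Theorem 2 (Lower bound).** *There is a problem satisfying Assumptions 1–4 with $\tau_0=0$ for which the following holds. Let $0<\epsilon\le1/100$, $\eta>0$ and $\tau\ge0$. If the iterate $\pi_T$ of (2) is an $\epsilon$-solution for every initialization, then $T\ge\epsilon^{-2}\log\frac1{10\epsilon}$.*

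### 3.2 Deterministic Policy Search by Pruning

We return to general $m$ and drop Assumption 4. The method uses two operations.

- A *$\delta$-accurate evaluation* of $\pi\in\Pi$ returns $\hat V(\pi)$ and a Borel function $\hat Q^\pi$ with $\|\hat V(\pi)-V(\pi)\|\le\delta$ and $\sup_{s,a}\|\hat Q^\pi-Q^\pi\|\le\delta$.
- A *primal step* with weight $w\in\mathbb R^n$ returns a Borel policy that maximizes $w^\top\hat Q^\pi(s,\cdot)$ to within $\delta$ over the allowed actions, at every state.

A proximal step as in (2), applied to $w^\top\hat Q^\pi$ with $\eta=2A_{\max}^2/\delta$, is a primal step. We maximize over all of $A$ only with $w\ge0$, so that step is a concave program when the evaluated action values are concave. Otherwise it is a global maximization in $d_a$ variables, which is unavoidable even for $\gamma=0$. We count evaluations, and there is at most one primal step per evaluation.

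A *menu* $\mathcal M$ specifies the allowed actions. Either $\mathcal M(s)=A$ for all $s$, or $\mathcal M(s)$ is a nonempty subset of $\{\pi^1(s),\dots,\pi^K(s)\}$ for fixed base policies, with Borel dependence on $s$. On a finite menu we maximize exactly and break ties by index. Let $\Pi(\mathcal M)$ be the set of policies that respect the menu. Given $\delta>0$ and $\psi\ge2$, put
$$\zeta:=6\Gamma^2\delta,\qquad\alpha:=12n^2\Gamma^2\psi\zeta,\qquad\beta:=\frac{\epsilon\xi}{8\Gamma},\qquad\mathcal L:=\log\frac R\delta .$$
We always take $\zeta\le1$.

**Primal routine.** $\mathrm{Primal}(\mathcal M,w)$ starts in $\Pi(\mathcal M)$, alternates evaluations and primal steps $\lceil\Gamma\mathcal L\rceil$ times, and returns the last policy.

**Dual routine.** Let $C$ be the unit ball $\mathbb B\subset\mathbb R^n$ or its nonnegative part $\mathbb B_+$. Put $|y|_C:=\max_{u\in C}u^\top y$, which is the norm of $y$ or of its positive part, respectively. $\mathrm{Dual}(\mathcal M,C,v)$ runs the classical center-of-gravity method from $C_1=C$. For $i=1,\dots,\lceil3n\log(4R/\delta)\rceil$, it takes the centroid $u_i$ of $C_i$ and sets
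$$\hat V_i:=\hat V(\mathrm{Primal}(\mathcal M,u_i)),\qquad C_{i+1}:=\{u\in C_i:(u-u_i)^\top(v-\hat V_i)\ge0\}.$$
It returns a triple $(w,\bar v,D)$. The weight $w$ is a centroid $u_i$ with the largest value of $u_i^\top(v-\hat V_i)$. The point $\bar v$ minimizes $|v-\bar v|_C$ over $\mathrm{conv}\{\hat V_i\}$, and $D:=|v-\bar v|_C$.

**Target phase.** Let $v(z):=(z,4\beta,\dots,4\beta)$. Accept $z$ if $\mathrm{Dual}(A,\mathbb B_+,v(z))$ returns $D\le\zeta$. The value $z=-1$ is always accepted. Bisect $[-1,\Gamma]$ down to length at most $\beta$, moving the lower end to accepted midpoints and the upper end to rejected ones.

Let $v_0$ be the point $\bar v$ returned at the final lower end. By Carathéodory's theorem, it is a convex combination of the estimated values of $K\le n+1$ policies. These are the base policies. Set $\mathcal M_0(s):=\{\pi^1(s),\dots,\pi^K(s)\}$ and $w_0:=0$.

**Pruning phase.** Round $j=0,1,\dots$ has four steps.

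1. Compute and evaluate $\pi_j:=\mathrm{Primal}(\mathcal M_j,w_j)$. Give each action the level
$$k_j(s,a):=\max\Big\{0,\Big\lceil\zeta^{-1}w_j^\top\big(\hat Q^{\pi_j}(s,\pi_j(s))-\hat Q^{\pi_j}(s,a)\big)\Big\rceil\Big\},$$
and define the nested menus
$$\mathcal M_j^x(s):=\{\pi_j(s)\}\cup\{a\in\mathcal M_j(s):k_j(s,a)+\sigma(s)\le x\}.\tag{3}$$
Write $D(x)$ for the distance returned by $\mathrm{Dual}(\mathcal M_j^x,\mathbb B,v_j)$.
2. If $D(0)\le\alpha$, output $\pi_j$ and stop.
3. Set $[x^-,x^+]=[0,x_{\max}]$, where $x_{\max}$ is the least power of two that is at least $2R/\zeta+2$. While $D(x^-)>2\alpha$, let the midpoint $x$ replace $x^-$ if $D(x)>\alpha$, and $x^+$ otherwise.
4. Set $\mathcal M_{j+1}:=\mathcal M_j^{x^-}$. Let $(w_{j+1},v_{j+1})$ be the pair $(w,\bar v)$ returned at $x^-$.

A round thus removes actions in decreasing order of loss, using the sweep to break ties, until the target is just out of reach. It adds one threshold, namely the fractional part of $x^-$. After $J$ completed rounds, the output is stored as the base policies, $2J+1$ scalar action-value functions and $J$ numbers.

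### 3.3 Non-Asymptotic Convergence

The central fact is that pruning ends quickly and barely moves the target. Let $N_\sigma\ge0$ be an integer such that
$$d^\pi(\sigma\in I)\le\frac\delta{\Gamma R}\quad\text{for all }\pi\in\Pi(\mathcal M_0)\text{ and all intervals }I\text{ of length }2^{-N_\sigma}.\tag{4}$$
Lemma 6 bounds $N_\sigma$. The method does not need to know it.

**Lemma 1 (Purification).** *With $\delta$-accurate evaluations, pruning stops after*
$$J\le\bar J:=(2n+1)\frac{\log(R/\zeta)}{\log\psi}$$
*completed rounds, and $\|V(\pi_J)-v_0\|\le(2J+1)\alpha+\delta$. It uses $O\big((\bar J+1)\,n\Gamma\mathcal L^2(\mathcal L+N_\sigma)\big)$ evaluations.*

The proof is in Appendix B.4. It does not use the optimality of $v_0$, so it gives an algorithmic form of the theorem of Feinberg and Piunovskiy (2019). Taking $\psi$ large yields our main result, proved in Appendix B.5.

**Theorem 3 (Polylogarithmic complexity).** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1]$, and let evaluations be exact. Choose $\delta$ and $\psi$ so that*
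$$\zeta=\frac1R\Big(\frac\beta{12n^2\Gamma^2(4n+3)}\Big)^2,\qquad\psi=\sqrt{R/\zeta},$$
*which gives $\mathcal L=O(\log(n\Gamma/\beta))$. With either sweep below, the method outputs a policy $\pi\in\Pi$ with at most $4m+6$ thresholds such that*
$$V_r(\pi)\ge V^\star-\epsilon\qquad\text{and}\qquad V_{g_j}(\pi)>0\ \text{ for all }j.\tag{5}$$
*The number of evaluations is*

*(a) $O\big(m^2\,\Gamma\mathcal L^2(\mathcal L+\log L_\sigma)\big)$ with a sweep satisfying Assumption 3;*

*(b) $O\big(m^2\log(m+2)\,\Gamma^2\mathcal L^3\big)$ with the quantile sweep, under no further assumption.*

Theorem 3 replaces $\tilde O(\epsilon^{-6})$ by $O(\log^3(1/\epsilon))$. It also removes the $\tau_0$-bias and the constraint violation. Every evaluated policy is deterministic and stationary, and by Section 2.2 the number of thresholds has the optimal order. The price is a nested-loop method whose output is generally discontinuous in the state. In case (b), one distribution function must also be computed from the model.

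## 4 Function Approximation

On continuous spaces, action values are normally fitted within a function class. The method accepts any class that provides $\delta$-accurate evaluations. Theorem 3 would then require $\delta$ of order $\epsilon^2$. Taking $\psi$ small relaxes this requirement at the cost of logarithmically more rounds (Appendix B.5).

**Theorem 4 (Near-optimality under approximation).** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1]$, and set $\psi=2$. Suppose that evaluations are $\delta$-accurate, where $\delta\le1$ and*
$$\delta\log\frac R\delta\le\frac{\epsilon\xi}{5000\,n^3\Gamma^5}.\tag{6}$$
*Then the output satisfies (5). It has $O(m\mathcal L)$ thresholds and is found with $O\big(m^2\Gamma\mathcal L^3(\mathcal L+N_\sigma)\big)$ evaluations.*

The loss is therefore linear in the evaluation error, up to a logarithm. Rozada et al. (2024, Corollary 2) require an error of order $\epsilon^4$ and a concavity condition on the approximation. Their error is an average over states and actions, so our uniform norm is a stronger requirement. Some pointwise control is needed for deterministic policies, because changing a function on the graph of a policy changes no average over uniformly drawn actions.

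## 5 Model-Free Algorithm

Suppose now that only a simulator is available. Fix Borel features $\phi$ and a state-action distribution $\nu$. Both are chosen by the user, so $\Sigma_\nu:=\mathbb E_\nu[\phi\phi^\top]$ is known.

**Assumption 5 (Linear approximation).** We have $\|\phi\|\le1$ and $\Sigma_\nu\succeq\kappa_0I$ with $\kappa_0>0$. For every $\pi\in\Pi$, the least-squares coefficient $\Theta_\pi:=\Sigma_\nu^{-1}\mathbb E_\nu[\phi\,(Q^\pi)^\top]$ satisfies $\sup_{s,a}\|\Theta_\pi^\top\phi-Q^\pi\|\le\epsilon_{\rm bias}$.

Uniform conditions of this kind are used in planning with a simulator (Lattimore et al., 2020). To evaluate $\pi$, draw $N$ fresh pairs $(s_i,a_i)\sim\nu$. Roll out $T$ steps from each, following $\pi$ after the first action, and record the discounted vector return $Y_i$. Set
$$\hat\Theta:=\Sigma_\nu^{-1}\frac1N\sum_{i=1}^N\phi(s_i,a_i)Y_i^\top,\qquad\hat Q^\pi:=\hat\Theta^\top\phi .$$
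Let $\hat V(\pi)$ be the average return of $N$ further $T$-step rollouts of $\pi$ from $\rho$.

**Corollary 2 (Sample complexity).** *Let Assumptions 2, 3 and 5 hold, and let $\epsilon\in(0,1]$. Let $\delta\le1$ give equality in (6), and suppose that $\epsilon_{\rm bias}\le\delta/2$. For suitable $N$ and $T$, the output satisfies (5) with probability at least $1-p_0$ after*
$$\tilde O\Big(\frac{m^9\Gamma^{14}}{\kappa_0^2\,\xi^2\epsilon^2}\Big)$$
*simulated transitions. The hidden logarithms include those of $L_\sigma$ and $1/p_0$. Any method that succeeds with probability $2/3$ under these assumptions needs $\Omega(\epsilon^{-2})$ transitions, even when $\epsilon_{\rm bias}=0$.*

Appendix B.6 gives the proof. Under Assumptions 3 and 5, the exponent of $1/\epsilon$ is thus $2$, compared with $18$ in Rozada et al. (2024). We have not optimized the powers of $m$ and $\Gamma$.

## 6 Concluding Remarks

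D-PGPD converges linearly to its regularized saddle point, and its complexity on concave problems is $\Theta(\epsilon^{-2}\log(1/\epsilon))$. Non-atomicity permits a much faster search without concavity: polylogarithmically many evaluations give a feasible deterministic policy with $O(m)$ thresholds. Our results are theoretical, and we report no experiments. Open questions include (i) a single-loop method with a polylogarithmic rate; (ii) the best dependence on $m$ and $\Gamma$; and (iii) learning without a simulator.

## Appendix A. Supporting Lemmas

Let $P_\pi$ be the transition operator of $\pi$. Write $\mathcal V(\mathcal M):=\mathrm{conv}\{V(\pi):\pi\in\Pi(\mathcal M)\}$.

**Lemma 2 (Performance difference; Kakade and Langford, 2002).** *For any bounded Borel reward,*
$$V^\pi-V^{\pi'}=\sum_{k\ge0}\gamma^kP_\pi^k\big[A^{\pi'}(\cdot,\pi(\cdot))\big],\qquad V(\pi)-V(\pi')=\Gamma\,\mathbb E_{d^\pi}\big[A^{\pi'}(s,\pi(s))\big].$$
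*If the reward is scalar and $A^{\pi'}(s,\pi(s))\ge0$ everywhere, then $V^\pi(s)\ge Q^{\pi'}(s,\pi(s))$.*

*Proof.* Iterate $V^\pi-V^{\pi'}=A^{\pi'}(\cdot,\pi(\cdot))+\gamma P_\pi(V^\pi-V^{\pi'})$. For the last claim, keep only the term $k=0$. ∎

**Lemma 3 (Saddle point).** *Under Assumptions 2 and 4, there are $\lambda_\tau^\star\in\Lambda$ and a policy $\pi_\tau^\star$ that maximizes $V^\pi_{\lambda_\tau^\star,\tau}(s)$ at every $s$, such that*
$$\big(V_g(\pi_\tau^\star)+\tau\lambda_\tau^\star\big)(\lambda-\lambda_\tau^\star)\ge0\quad\text{for all }\lambda\in\Lambda.\tag{7}$$
*This pair is a saddle point of $L_\tau$.*

*Proof.* Fix $\lambda$. The greedy maximizers are unique, and they are Borel in $s$ by the measurable maximum theorem. So exact policy iteration is well defined, and its action values converge uniformly to $Q_\lambda:=\sup_\pi Q^\pi_{\lambda,\tau}$. Hence $Q_\lambda(s,\cdot)$ is continuous and $\mu$-strongly concave, and its maximizer $\pi_\lambda(s)$ defines a policy that is optimal from every state.

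Since $|Q_\lambda-Q_{\lambda'}|\le\Gamma|\lambda-\lambda'|$, strong concavity gives $\mu\|\pi_\lambda(s)-\pi_{\lambda'}(s)\|^2\le2\Gamma|\lambda-\lambda'|$. By Lemma 2 and Lipschitz continuity, $f(\lambda):=V_g(\pi_\lambda)+\tau\lambda$ is continuous. Take $\lambda_\tau^\star=0$ if $f(0)\ge0$. Otherwise take $\lambda_{\max}$ if $f(\lambda_{\max})\le0$, and a zero of $f$ in the remaining case. With $\pi_\tau^\star:=\pi_{\lambda_\tau^\star}$ we get (7), which says that $\lambda_\tau^\star$ minimizes $L_\tau(\pi_\tau^\star,\cdot)$. ∎

**Lemma 4 (Primal routine).** *If $\|w\|\le1$ and $\pi=\mathrm{Primal}(\mathcal M,w)$, then $w^\top V^{\pi'}(s)\le w^\top V^\pi(s)+4\Gamma^2\delta$ for all $\pi'\in\Pi(\mathcal M)$ and all $s$.*

*Proof.* This is the usual argument for approximate policy iteration (Bertsekas and Tsitsiklis, 1996). For the reward $w^\top(r,g)$, let $f_k$ and $\mathcal T_k$ be the value function and Bellman operator of the $k$th iterate. Let $f'$ and $\mathcal T'$ be those of $\pi'$.

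A primal step gives $\mathcal T_{k+1}f_k\ge\mathcal T'f_k-3\delta$. Taking $\pi'$ to be the $k$th iterate shows that $f_{k+1}\ge f_k-3\Gamma\delta$. For general $\pi'$ it follows that
$$f_{k+1}=\mathcal T_{k+1}f_{k+1}\ge\mathcal T_{k+1}f_k-3\gamma\Gamma\delta\ge\mathcal T'f_k-3\Gamma\delta .$$
Thus $\sup(f'-f_{k+1})\le\gamma\sup(f'-f_k)+3\Gamma\delta$. For $k=\lceil\Gamma\mathcal L\rceil$, the gap is at most $\gamma^kR+3\Gamma^2\delta\le4\Gamma^2\delta$. ∎

**Lemma 5 (Dual routine).** *Let $\|v\|\le R$. Then $\mathrm{Dual}(\mathcal M,C,v)$ uses $O(n\Gamma\mathcal L^2)$ evaluations, its point $\bar v$ is within $\delta$ of a point of $\mathcal V(\mathcal M)$, and*
$$w^\top y\le w^\top v-D+\zeta\le w^\top\bar v+\zeta\quad\text{for all }y\in\mathcal V(\mathcal M).\tag{8}$$
*In particular, $D\le|v-y|_C+\zeta$ for all such $y$.*

*Proof.* The first two claims follow from the definition. Let $\hat D:=\max_iu_i^\top(v-\hat V_i)$. We show that $D\le\hat D+\delta$. This is clear if some $\hat V_i=v$, so assume otherwise. By the minimax theorem, some $u^\star\in C$ has $D=\min_i(u^\star)^\top(v-\hat V_i)$.

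A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Put $t:=\delta/(4R)$. The last set $C_{i+1}$ has volume less than $t^n\mathrm{vol}(C)$, which is the volume of $(1-t)u^\star+tC\subseteq C$. So some $u$ with $\|u-u^\star\|\le2t$ is removed at some step $i$. As $\|v-\hat V_i\|\le2R$,
$$D\le u^\top(v-\hat V_i)+4Rt<u_i^\top(v-\hat V_i)+\delta\le\hat D+\delta .$$
At the index attaining $\hat D$, Lemma 4 gives $w^\top y\le w^\top v-\hat D+\delta+4\Gamma^2\delta$. This proves the first inequality in (8). The second holds because $w^\top(v-\bar v)\le D$. ∎

**Lemma 6 (Resolution of the sweep).** *Under Assumption 3, (4) holds with $N_\sigma=O(\mathcal L+\log L_\sigma)$. Under Assumption 1 alone, there is a sweep for which it holds with $N_\sigma=O(\Gamma\mathcal L\log(n+1))$.*

*Proof.* The first claim follows from $d^\pi(\sigma\in I)\le L_\sigma|I|$.

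For the second, let $\bar d$ be the visitation distribution obtained by drawing one of the $K$ base policies uniformly at each step. It has no atoms. Fix a Borel injection $\iota:S\to\mathbb R$, and let $F$ be the distribution function of $\iota$ under $\bar d$, which is continuous. The *quantile sweep* is $\sigma:=F\circ\iota$, reset to $1$ where it vanishes. It is uniformly distributed under $\bar d$.

For $\pi\in\Pi(\mathcal M_0)$, the randomized rule plays $\pi(s)$ with probability at least $1/K$ at every step. Hence $d^\pi(E)\le K^T\bar d(E)+\gamma^T$ for all Borel $E$ and $T\ge1$. Take $T=\lceil\Gamma\log(2\Gamma R/\delta)\rceil$ and $N_\sigma=\lceil\log_2(2K^T\Gamma R/\delta)\rceil$. ∎

**Lemma 7 (Comparison of norms).** *For two norms $\|\cdot\|_a$ and $\|\cdot\|_b$ on $\mathbb R^n$, let $U_a$ and $U_b$ be the maxima of $|\det(u_1,\dots,u_n)|$ over vectors in the respective unit balls. If $\|\cdot\|_b\le\|\cdot\|_a$, then $\|u\|_a\le n(U_b/U_a)\|u\|_b$ for all $u$.*

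*Proof.* Let $u_1,\dots,u_n$ attain $U_a$, and write $u=\sum_ic_iu_i\ne0$. Some $i$ has $|c_i|\ge\|u\|_a/n$. Replacing $u_i$ by $u/\|u\|_b$ gives $U_b\ge U_a|c_i|/\|u\|_b$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Write $\pi^\star=\pi_\tau^\star$, $\lambda^\star=\lambda_\tau^\star$ and $P=P_{\pi^\star}$. Set $q:=(1+\eta\mu/4)^{-1}$ and $\bar\gamma:=\gamma/q$. Since $\eta\mu\le\eta\tau\le1/(4\Gamma)$, we have $(1-\bar\gamma)^{-1}\le\frac{16}{15}\Gamma$.

We integrate against a visitation measure with this slightly larger discount,
$$\omega:=\sum_{k\ge0}\bar\gamma^k\rho P^k .$$
It dominates $\rho$ and $d^\star$, has mass at most $2\Gamma$, and satisfies $\gamma\,\omega P=q(\omega-\rho)$. Writing $\omega f$ for $\int f\,d\omega$, define
$$e_t:=\lambda_t-\lambda^\star,\qquad h_t:=e_{t+1}-e_t,\qquad\Delta_t(s):=\|\pi_t(s)-\pi^\star(s)\|,\qquad X_t:=\omega\Delta_t^2,$$
$$W_t:=V^{\pi^\star}_{\lambda^\star,\tau}-V^{\pi_t}_{\lambda^\star,\tau}\ge0,\qquad G_t:=V_g^{\pi^\star}-V_g^{\pi_t},\qquad Z_t:=\omega(W_t+e_tG_t).$$

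Let $\bar L:=2\Gamma^{3/2}L_g$, so that $4\eta^2\bar L^2\le\eta\mu/4$. We have $\sum_k(k+1)^2\bar\gamma^k\le2(1-\bar\gamma)^{-3}\le4\Gamma^3$. Lemma 2 and the Cauchy–Schwarz inequality therefore give
$$\rho|G_t|\le\omega|G_t|\le L_g\sum_{k\ge0}(k+1)\bar\gamma^k\rho P^k\Delta_t\le\bar L\sqrt{X_t}.\tag{9}$$

*Primal step.* Let $Q_t:=Q^{\pi_t}_{\lambda_t,\tau}$. Strong concavity of the objective in (2) gives
$$2\eta\big[Q_t(\cdot,\pi^\star)-Q_t(\cdot,\pi_{t+1})\big]\le\Delta_t^2-(1+\eta\mu)\Delta_{t+1}^2 .$$
The Bellman equation gives $Q_t(\cdot,\pi^\star)=V^{\pi^\star}_{\lambda_t,\tau}-\gamma P(W_t+e_tG_t)$. Since $Q_t(\cdot,\pi_{t+1})\ge Q_t(\cdot,\pi_t)$, Lemma 2 gives
$$Q_t(\cdot,\pi_{t+1})\le V^{\pi_{t+1}}_{\lambda_t,\tau}=V^{\pi^\star}_{\lambda_t,\tau}-W_{t+1}-e_tG_{t+1}.$$
Substitute both relations, integrate against $\omega$, and discard the nonnegative term $q\,\rho W_t$ on the left:
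$$2\eta\big[Z_{t+1}-qZ_t-h_t\,\omega G_{t+1}+qe_t\,\rho G_t\big]\le X_t-(1+\eta\mu)X_{t+1}.\tag{10}$$

*Dual step.* The projection in (2) gives $\big(\eta(V_g(\pi_t)+\tau\lambda_t)+h_t\big)e_{t+1}\le0$. Subtracting $\eta$ times (7) at $\lambda=\lambda_{t+1}$ yields $(-\eta\,\rho G_t+\eta\tau e_t+h_t)e_{t+1}\le0$. Equivalently,
$$-2\eta e_{t+1}\,\rho G_t\le(1-\eta\tau)e_t^2-(1+\eta\tau)e_{t+1}^2-(1-\eta\tau)h_t^2.\tag{11}$$

*Contraction.* Add $q$ times (11) to (10). Since $q(1+\eta\tau)\ge1$ and $q(1-\eta\tau)\ge\frac12$,
$$2\eta(Z_{t+1}-qZ_t)+(1+\eta\mu)X_{t+1}+e_{t+1}^2\le X_t+qe_t^2-\tfrac12h_t^2+2\eta h_t\big(\omega G_{t+1}+q\,\rho G_t\big).$$
By (9) and Young's inequality, the last two terms sum to at most
$$4\eta^2\bar L^2(X_t+X_{t+1})\le\tfrac{\eta\mu}4(X_t+X_{t+1}).$$
Put $\Psi_t:=2\eta Z_t+(1+\frac34\eta\mu)X_t+e_t^2$. Since $(1+\eta\mu/4)^2\le1+\frac34\eta\mu$, we obtain $\Psi_{t+1}\le q\Psi_t$.

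By (9), $Z_t\ge-\bar L|e_t|\sqrt{X_t}$. As $\eta\bar L\le\frac12$, it follows that $\Psi_t\ge\frac12(X_t+e_t^2)\ge\Phi_t$. Finally, $X_0\le8\Gamma A_{\max}^2$ and $Z_0\le2\Gamma^2(1+2\lambda_{\max}+\frac\tau2A_{\max}^2)$, so $\Psi_0\le C_0$. ∎

### B.2 Proof of Corollary 1

For feasible $\pi$, the saddle property gives
$$V_r(\pi_\tau^\star)\ge L_\tau(\pi_\tau^\star,0)\ge L_\tau(\pi,\lambda_\tau^\star)\ge V_r(\pi)-\tfrac\tau2\Gamma A_{\max}^2 .$$
If $\lambda_\tau^\star<\lambda_{\max}$, then (7) gives $V_g(\pi_\tau^\star)\ge-\tau\lambda_{\max}$. Otherwise, comparison with $\tilde\pi$ gives
$$\Gamma+\lambda_{\max}V_g(\pi_\tau^\star)\ge\lambda_{\max}\xi-\tfrac\tau2\Gamma A_{\max}^2,$$
so $V_g(\pi_\tau^\star)\ge-\frac\tau2\xi A_{\max}^2$.

By Lemma 2, passing from $\pi_\tau^\star$ to $\pi_t$ changes $V_r$ by at most $\Gamma L_r\sqrt{2\Phi_t}$ and $V_g$ by at most $\Gamma L_g\sqrt{2\Phi_t}$. When $\tau_0=0$, take $\tau$ to be a small multiple of $\epsilon$. Theorem 1 then permits $\eta\mu=\Theta(\epsilon^2)$, which gives the iteration count. ∎

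### B.3 Proof of Theorem 2

Take $\gamma=0$, $S=(0,1]$ with $\rho$ and $p$ uniform, $A=[0,1]$, $r=1-a$ and $g=a-\frac12$. Then $\xi=\frac12$ and $\Lambda=[0,2]$. A constant policy $a$ is an $\epsilon$-solution exactly when $|a-\frac12|\le\epsilon$. On constant policies, (2) reads
$$a_{t+1}=\mathrm{proj}_{[0,1]}\frac{a_t+\eta(\lambda_t-1)}{1+\eta\tau},\qquad\lambda_{t+1}=\mathrm{proj}_{[0,2]}\big((1-\eta\tau)\lambda_t-\eta(a_t-\tfrac12)\big).$$

For $\tau\ge\frac12$, the point $(0,1/(2\tau))$ is fixed. For $\tau<\frac12$, the point with $a^\star=(\frac12-\tau)/(1+\tau^2)$ and $\lambda^\star=1+\tau a^\star$ is fixed. Initializing at the fixed point forces $|a^\star-\frac12|\le\epsilon$, and hence $\tau\le\epsilon$.

When no projection is active, $z_t:=(a_t-a^\star,\lambda_t-\lambda^\star)^\top$ obeys $z_{t+1}=Mz_t$, where
$$M=\begin{pmatrix}\frac1{1+\eta\tau}&\frac\eta{1+\eta\tau}\\-\eta&1-\eta\tau\end{pmatrix},\qquad\det M=1-\frac{2\eta\tau-\eta^2}{1+\eta\tau}\ge1-\epsilon^2 .$$
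Consider $z_t:=M^{t-T}(3\epsilon,0)^\top$ for $0\le t\le T$. If every $\|z_t\|_\infty$ were at most $0.4$, this would be a trajectory of (2) with $|a_T-\frac12|\ge2\epsilon$. So $\|z_t\|_\infty>0.4$ for some $t$.

The inverse is
$$M^{-1}=\frac1{1-\eta\tau+\eta^2}\begin{pmatrix}1-\eta^2\tau^2&-\eta\\\eta(1+\eta\tau)&1\end{pmatrix}.$$
For $\eta\ge2$, its absolute row sums are at most $(1+\eta+\eta^2\tau)/(1-\eta\tau+\eta^2)\le1$. This would give $\|z_t\|_\infty\le3\epsilon$ for all $t$, so $\eta<2$.

For $z=(x,y)^\top$, put
$$E(z):=(1+\eta\tau)x^2+y^2+\eta\tau^2xy=-\tfrac{1+\eta\tau}\eta\det[z,Mz].$$
Then $E(Mz)=\det(M)E(z)$, and $0.9\|z\|^2\le E(z)\le1.1\|z\|^2$. Therefore $0.144\le9.9\,\epsilon^2(1-\epsilon^2)^{-T}$. It follows that $e^{2\epsilon^2T}\ge(10\epsilon)^{-2}$, which is the claim. ∎

### B.4 Proof of Lemma 1

At the start of round $j$,
$$v_j\text{ is within }\delta\text{ of a point of }\mathcal V(\mathcal M_j),\qquad w_j^\top y\le w_j^\top v_j+\zeta\ \text{ for all }y\in\mathcal V(\mathcal M_j).\tag{12}$$
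This holds for $j=0$ by construction and afterwards by Lemma 5. In particular, $\|v_j\|\le R$. To *repair* a policy for $\mathcal M_j^x$ means to replace each action outside that menu by $\pi_j(s)$.

*Step 1: the bisection ends.* We have $\mathcal M_j^0(s)=\{\pi_j(s)\}$ and $\mathcal M_j^{x_{\max}}=\mathcal M_j$. Throughout the bisection, $D(x^-)>\alpha$, and $v_j$ is within $\alpha+\delta$ of a point of $\mathcal V(\mathcal M_j^{x^+})$.

Suppose that $x^+-x^-=2^{-N_\sigma}$. This dyadic interval lies between two consecutive integers. By (3), the two menus differ only where $\sigma(s)$ lies in one interval of length $2^{-N_\sigma}$. By Lemma 2 and (4), repairing a policy of $\Pi(\mathcal M_j^{x^+})$ for $\mathcal M_j^{x^-}$ moves its value by at most $\delta$. Lemma 5 now gives $D(x^-)\le\alpha+2\delta+\zeta\le2\alpha$.

A round therefore makes $O(\mathcal L+N_\sigma)$ calls to the dual routine. If it is completed, then $\|v_{j+1}-v_j\|\le2\alpha$, and (8) gives
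$$w_{j+1}^\top y\le w_{j+1}^\top v_j-\alpha+\zeta\quad\text{for all }y\in\mathcal V(\mathcal M_{j+1}).\tag{13}$$

*Step 2: the remaining choices matter little in the old direction.* Define the norm
$$\|u\|_{(j)}:=\max\Big\{\zeta\|u\|,\ \sup\big\{|u^\top A^\pi(s,a)|:\pi\in\Pi(\mathcal M_j),\ s\in S,\ a\in\mathcal M_j(s)\big\}\Big\}.$$
The menus are nested, so $\zeta\|u\|\le\|u\|_{(j+1)}\le\|u\|_{(j)}\le R\|u\|$.

Fix a completed round. Put $k:=\lfloor x^-\rfloor$ and $\ell(s,a):=-w_j^\top A^{\pi_j}(s,a)$. The estimate of $\ell$ used in $k_j$ has error at most $2\delta\le\zeta$. Three bounds follow.

- On $\mathcal M_j$, we have $\ell\ge-\zeta$. Indeed, let $\pi'$ be exactly greedy for $w_j^\top Q^{\pi_j}$ on this finite menu. Lemmas 2 and 4 give $w_j^\top Q^{\pi_j}(s,a)\le w_j^\top V^{\pi'}(s)\le w_j^\top V^{\pi_j}(s)+\zeta$.
- A retained action has level at most $k$, so $\ell\le(k+1)\zeta$.
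- A removed action has level at least $k$, so $\ell\ge(k-2)\zeta$. For $k=0$ this follows from the first bound.

By telescoping, the action value of any $\pi$ for the reward $-\ell$ is $w_j^\top(Q^\pi(s,a)-V^{\pi_j}(s))$. Its advantage for this reward is therefore $w_j^\top A^\pi$. On $\mathcal M_{j+1}$, the reward $-\ell$ lies in an interval of length $(k+2)\zeta$. Hence
$$\max\{\|w_j\|_{(j+1)},\zeta\}\le\Gamma(k+2)\zeta.\tag{14}$$

*Step 3: the earlier choices matter much more in the new direction.* By (12), choose $y=\sum_ic_iV(\varphi_i)$ within $\delta$ of $v_j$, with convex weights $c_i$ and policies $\varphi_i\in\Pi(\mathcal M_j)$. Draw $i$ with probability $c_i$, draw $s\sim d^{\varphi_i}$, and set $a=\varphi_i(s)$. Let $\chi$ be the probability that $a\notin\mathcal M_{j+1}(s)$. Lemma 2 and (12) give
$$\Gamma\,\mathbb E[\ell(s,a)]=w_j^\top(V(\pi_j)-y)\le\zeta+\delta .$$
So $\ell+4\zeta$ is nonnegative and has mean at most $6\zeta$. It is at least $(k+2)\zeta$ on removed actions. Markov's inequality gives $\chi\le6/(k+2)$.

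Let $\varphi_i'$ be the repair of $\varphi_i$ for $\mathcal M_{j+1}$, and let $y':=\sum_ic_iV(\varphi_i')$. The advantage $A^{\varphi_i'}(s,\varphi_i(s))$ vanishes unless $\varphi_i(s)$ was removed. By (13) and Lemma 2,
$$\frac\alpha2\le\alpha-\zeta-\delta\le w_{j+1}^\top(y-y')\le\Gamma\chi\,\|w_{j+1}\|_{(j)}.$$
Together with (14) and the definition of $\alpha$, this yields
$$\|w_{j+1}\|_{(j)}\ge\frac{\alpha(k+2)}{12\Gamma}\ge n^2\psi\max\{\|w_j\|_{(j+1)},\zeta\}.\tag{15}$$

*Step 4: a bounded potential grows geometrically.* Let $U_j$ be the maximal determinant of Lemma 7 for $\|\cdot\|_{(j)}$. The bounds on this norm and Hadamard's inequality give $R^{-n}\le U_j\le\zeta^{-n}$. Put
$$b_j:=\max\{\|w_j\|_{(j)},\zeta\}\in[\zeta,R],\qquad\theta_j:=nU_{j+1}/U_j\ge1 .$$
Apply Lemma 7 to $w_{j+1}$, then (15), then Lemma 7 to $w_j$:
$$b_{j+1}\ge\frac{\|w_{j+1}\|_{(j)}}{\theta_j}\ge\frac{n^2\psi}{\theta_j}\max\{\|w_j\|_{(j+1)},\zeta\}\ge\frac{n^2\psi}{\theta_j^2}\,b_j .$$
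That is, $b_{j+1}U_{j+1}^2\ge\psi\,b_jU_j^2$. This potential lies between $\zeta R^{-2n}$ and $R\zeta^{-2n}$. So $J$ completed rounds require $\psi^J\le(R/\zeta)^{2n+1}$, which means $J\le\bar J$.

At termination $D(0)\le\alpha$, and $\pi_J$ is the only policy in $\Pi(\mathcal M_J^0)$. Thus $\|V(\pi_J)-v_J\|\le\alpha+\delta$. Adding the $J$ moves of size at most $2\alpha$ proves the error bound. The evaluation count follows from Step 1 and Lemma 5. ∎

### B.5 Proofs of Theorems 3 and 4

We first show that every $z\in[-1,V^\star-\epsilon/2)$ is accepted. Choose a feasible $\pi$ with $V_r(\pi)\ge z+\epsilon/2$, and put $t:=\epsilon/(2\Gamma)$. Since $t\Gamma=\epsilon/2$ and $t\xi=4\beta$, the point $y=(1-t)V(\pi)+tV(\tilde\pi)$ dominates $v(z)$ in every coordinate. Lemma 5 gives $D\le\zeta$.

The final lower end $z$ therefore satisfies $z\ge V^\star-\epsilon/2-\beta$, and $v_0\ge v(z)-\zeta\mathbf 1$. Suppose that
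$$(\bar J+1)\alpha\le\beta.\tag{16}$$
Then Lemma 1 and $\delta+\zeta\le\alpha$ give $V(\pi_J)\ge v(z)-2\beta\mathbf 1$. Since $\beta\le\epsilon/8$, this implies (5). The target phase makes $O(\log(\Gamma/\beta))=O(\mathcal L)$ calls to the dual routine, so the count in Lemma 1 bounds the whole method.

For Theorem 3, the parameters give $\bar J=4n+2=4m+6$ and $\alpha=\beta/(4n+3)$. So (16) holds, and Lemma 6 gives counts (a) and (b).

For Theorem 4, condition (6) implies $\zeta\le1$. We have $\alpha=144n^2\Gamma^4\delta$ and $\bar J+1\le(2n+1)\log_2(R/\delta)\le4n\mathcal L$. So (6) implies (16), and Lemma 1 gives the counts. ∎

### B.6 Proof of Corollary 2

*Upper bound.* Let $N_{\rm ev}=\tilde O(m^2\Gamma)$ be the bound on evaluations in Theorem 4. Put $p_1:=p_0/(2N_{\rm ev})$ and $T:=\lceil\Gamma\log(2R/(\kappa_0\delta))\rceil$.

Given the past, $\hat\Theta$ is an average of independent matrices of Frobenius norm at most $R/(2\kappa_0)$. Truncating the rollouts moves its mean from $\Theta_\pi$ by at most $\gamma^TR/(2\kappa_0)\le\delta/4$. The second-moment bound and the bounded-differences inequality give, with probability at least $1-p_1$,
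$$\|\hat\Theta-\mathbb E\hat\Theta\|_F\le\frac R{2\kappa_0\sqrt N}\Big(1+\sqrt{2\log(1/p_1)}\Big).$$
This is at most $\delta/4$ for some $N=O(R^2\kappa_0^{-2}\delta^{-2}\log(1/p_1))$. Since $\|\phi\|\le1$ and $\epsilon_{\rm bias}\le\delta/2$, the estimate $\hat Q^\pi$ is then uniformly $\delta$-accurate. As $\kappa_0\le1$, the same $N$ and $T$ suffice for $\hat V(\pi)$.

By a union bound, the first $N_{\rm ev}$ evaluations are all $\delta$-accurate with probability at least $1-p_0$. On this event Theorem 4 applies. The number of transitions is at most $2N_{\rm ev}NT$. Substituting $\delta=\tilde\Theta(\epsilon\xi/(n^3\Gamma^5))$ gives the stated bound.

*Lower bound.* We use the standard two-point argument. Let $\epsilon\le1/12$, $\gamma=\frac12$, $S=(0,1]$ and $A=[-1,1]$. Let $\rho$ be uniform, $r=\mathbf 1\{s>\frac12\}$ and $g\equiv\frac12$. With probability $\frac12+\vartheta a$, where $\vartheta=\pm3\epsilon$, the next state is uniform on $(\frac12,1]$. Otherwise it is uniform on $(0,\frac12]$.

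All action values are linear in $\phi=(1,r(s),a)/\sqrt3$. With $\nu$ uniform and $\sigma(s)=s$, the assumptions hold with absolute constants and $\epsilon_{\rm bias}=0$. Moreover,
$$V_r(\pi)=1+\vartheta\sum_{t\ge0}2^{-t-1}\mathbb E[a_t].$$
So an $\epsilon$-optimal policy has $\mathrm{sign}(\vartheta)\,\mathbb E_\rho[\pi(s)]\ge\frac13$, and it reveals the sign of $\vartheta$. Each simulated transition contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence between the two models. By the chain rule and Pinsker's inequality, finding the sign with probability $2/3$ in both models requires $\Omega(\epsilon^{-2})$ transitions. ∎
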